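# One Player's Privacy Noise Exposes the Others: The Exact Leakage of Distributed Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Wang and Nedić reaches the exact Nash equilibrium of an aggregative game although every message is masked by Laplace noise, at a level that may differ between players. We ask what one player's choice of noise does to the privacy of the others, and answer by determining what the messages disclose. For smooth, strongly monotone games with an interior equilibrium and stable, nondegenerate players, we give an explicit list consisting of the equilibrium and certain derivatives there. Games with different lists can be told apart without error. Games with the same finite list satisfy approximate differential privacy over the infinite horizon. For games with a common equilibrium we also find the exact order of the cumulative privacy loss. Under equal noise levels, the list contains only the equilibrium and the Jacobians. A player who adds more noise lengthens the lists of the quieter players, wherever they are in the graph. For some admissible parameters, one player exposes the entire Taylor series of every rival in this way.

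## I. Introduction

In an aggregative game, each player's cost depends on its own decision and on the average decision. Cournot markets, demand response and congestion control are standard examples. Without a mediator, players track the average by exchanging estimates with their neighbors [2]. These estimates carry information about costs that competitors want to keep secret.

The usual protection is to add noise to the messages. Early designs use summable stepsizes and give up exact convergence [3], [4]. Wang and Nedić [1] multiply the coupling between players by a vanishing weakening factor, and prove convergence to the exact equilibrium even when the noise grows. Subsequent work includes [5], [6]; see also the survey [7]. The privacy analyses in this line are upper bounds, obtained by composition over iterations. Some allow an arbitrary change of one payoff [1], while others require the two payoffs to behave alike near the equilibrium [5, Definition 2].

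On the negative side, Nozari, Tallapragada and Cortés [8] show that stable algorithms with vanishing message noise cannot have pure differential privacy. Liu, Farina and Ozdaglar [9] prove accuracy–privacy lower bounds for polymatrix games. Both compare problems with different solutions. Private data have also been recovered from noiseless iterates [10] and by active probing of linear dynamics [11]. The closest statistical precedent is that of Lai and Robbins [12], who estimate the slope of a regression function from the fluctuations of stochastic approximation. None of these results determines which games the noisy messages distinguish.

We ask whether one player's noise affects another player's privacy. The convergence theorem of [1] allows player-specific noise levels, and one might expect additional independent noise to be harmless. However, that noise enters every estimate of the average. It makes the other players evaluate their pseudo-gradients over a larger neighborhood of the equilibrium, and their messages record the response.

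**Contributions:**

1. We classify games by the laws of their message sequences (Theorem 1). Two explicit series decide which derivatives are disclosed. When finitely many are disclosed, the rest of the payoff is protected by approximate differential privacy. To our knowledge, this is the first exact description of what this algorithm reveals.
2. For games with a common equilibrium, we give matching upper and lower bounds on the relative entropy accumulated in $T$ iterations (Theorem 1).
3. We show that privacy noise harms the other players (Theorem 2). By changing only its own noise, one player can raise their disclosure from first derivatives to all derivatives.
4. We show that stability of the individual players is essential (Theorem 3). Without it, games that coincide near the equilibrium can be told apart without error.

Sec. II formulates the problem. Sec. III proves the classification and its consequences. Sec. IV treats an unstable player, Sec. V gives examples, and Sec. VI concludes.

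**Notations:** We write $|\cdot|$ for the Euclidean and operator norms, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The statement $Y_k=O_*(b_k)$ means $\|Y_k\|_q=O(b_k)$ for every finite $q$, and $o_*$ is defined likewise. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants. A bar denotes the average over players. Matrices of size $m\times m$ act blockwise on $(\mathbb R^d)^m$, and $W=I-\mathbf 1\mathbf 1^T/m$.

## II. Problem Formulation and Preliminaries

### A. On Aggregative Games

There are $m\ge2$ players. Player $i$ has a compact convex strategy set $K_i\subset\mathbb R^d$ and a pseudo-gradient $F_i(x_i,u)$, where $u$ stands for the average decision. Put $K=\prod_iK_i$ and $\phi(x)=(F_i(x_i,\bar x))_{i=1}^m$. We denote the Nash equilibrium by $x^*$ and put $u^*=\bar x^*$.

**Assumption 1.** For some $\mu>0$ and every $i$:

- (a) $F_i:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is $C^\infty$ and globally Lipschitz.
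- (b) $\phi$ is $\mu$-strongly monotone on $K$, and $x^*$ is interior to $K$.
- (c) For every $s\in\mathbb R^d$, the map $x\mapsto F_i(x,x+s)$ is $\mu$-strongly monotone on $K_i$.
- (d) $B_i=D_uF_i(x_i^*,u^*)$ is invertible.

**Assumption 2.** The weight matrix $L$ is symmetric with nonnegative off-diagonal entries, $L\mathbf 1=0$, and $|W+L|<1$. In particular, the graph is connected.

---

**Algorithm 1 (Wang and Nedić [1]).** Start from $v^0=x^0\in K$. At iteration $k$, player $i$ sends $y_i^k=v_i^k+\zeta_i^k$ to its neighbors and updates

$$
\begin{aligned}
x_i^{k+1}&=\Pi_{K_i}\big[x_i^k-\lambda_kF_i(x_i^k,v_i^k)\big],\\
v_i^{k+1}&=v_i^k+\gamma_k(Ly^k)_i+x_i^{k+1}-x_i^k .
\end{aligned}
$$

Here $\zeta_i^k=\nu_{i,k}\xi_i^k$, and all coordinates of all $\xi_i^k$ are independent $\mathrm{Lap}(1)$ variables.

---

Call a positive sequence *regular* if $g_k\sim c\,k^\alpha(\log k)^\beta$ for some real $\alpha,\beta$, and $g_{k+1}/g_k=1+O(1/k)$. Sums, maxima, products and real powers of regular sequences are regular. Put $\nu_k=\max_j\nu_{j,k}$.

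**Assumption 3.** The sequences $\lambda_k,\gamma_k,\nu_{i,k}$ are regular, $\inf_{i,k}\nu_{i,k}>0$, and

$$
\sum_k\frac{\lambda_k^2}{\gamma_k}<\infty,\qquad \sum_k\gamma_k^2\nu_k^2<\infty,\qquad \mu\lim_k k\lambda_k\in(1,\infty].
$$

The two series conditions are those of [1], and the last condition strengthens $\sum\lambda_k=\infty$. Under Assumptions 1(a), 1(b), 2 and 3, Theorem 1 of [1] gives $x^k\to x^*$ almost surely.

Three scales govern the analysis:

$$
\theta_k=\lambda_k/\gamma_k,\qquad \eta_k=\nu_k\sqrt{\gamma_k},\qquad \rho_k=\nu_k\sqrt{\lambda_k}=\eta_k\sqrt{\theta_k}.
$$

The estimates will fluctuate on the scale $\eta_k$, and the decisions on the scale $\rho_k$. The series in Assumption 3 equal $\sum\lambda_k\theta_k$ and $\sum\lambda_k\eta_k^2/\theta_k$. Since $\sum\lambda_k=\infty$ and regular sequences have limits in $[0,\infty]$, we obtain

$$
\theta_k\to0,\qquad \gamma_k=O(\eta_k^2),\qquad \eta_k^2=o(\theta_k),\qquad \eta_k^2=o(\rho_k),\qquad \rho_k=o(\eta_k). \tag{1}
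$$

Also $k\gamma_k\to\infty$, and the Cauchy–Schwarz inequality gives $\sum\nu_k^{-2}=\infty$.

We use a form of Chung's lemma [13] and the inequalities of Carbery and Wright.

**Lemma 1.** Let $\alpha_k,b_k$ be regular, with $\alpha_k\to0$ and $\lim k\alpha_k>1$. Suppose that $a_k\ge0$ satisfies one of the following for all large $k$:

$$
a_{k+1}\le(1-\alpha_k)a_k+C\alpha_kb_k,\qquad\text{or}\qquad a_{k+1}\le\max\{(1-\alpha_k)a_k,\,Cb_k\}.
$$

Then $a_k=O(b_k+1/k)$.

*Proof.* We have $b_k+1/k\asymp g_k=k^\sigma(\log k)^\beta$ with $\sigma\ge-1$. Hence $(1-\alpha_k)g_k/g_{k+1}\le1-c\alpha_k$ for large $k$. Dividing either recursion by $g_{k+1}$ shows that $a_k/g_k$ is bounded. ∎

**Lemma 2** ([14]). Let $S$ be a nonzero polynomial of degree at most $N$ in a random vector with a log-concave density. Then

$$
\|S\|_q\le C_{N,q}\|S\|_2,\qquad \mathbb P\big(|S|\le\delta\|S\|_2\big)\le C_N\delta^{1/N}.
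$$

The constants do not depend on the number of variables.

Lemma 2 applies to independent Laplace variables, and to vector-valued $S$ by taking coordinates.

### B. On Differential Privacy

As in [1], the adversary knows $K$, $L$, $x^0$ and the parameter sequences, and observes $(y^k)_{k\ge0}$. Let $\mathbb P,\mathbb P'$ be the laws of this sequence for two games $(F_i)$ and $(F_i')$. Let $\mathrm{KL}_T$ be the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ on $y^0,\dots,y^T$. Expectations are taken under $\mathbb P$.

**Definition 1.** The games are *$(\epsilon,\delta)$-indistinguishable* if $\mathbb P(\mathcal O)\le e^\epsilon\mathbb P'(\mathcal O)+\delta$ for every event $\mathcal O$, and the same holds with the laws exchanged. They are *perfectly distinguishable* if the laws are mutually singular.

Differential privacy requires indistinguishability of all adjacent games. Perfect distinguishability means that some test has zero error, which rules out every $\epsilon<\infty$ and $\delta<1$.

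The adversary can compute

$$
s^k:=v^k-x^k=\sum_{l<k}\gamma_lLy^l .
$$

For either game, it can therefore compute the decisions that would accompany the observed messages. We keep $x^k$ for the first game and define the *shadow decisions* of the second by

$$
x_i'^{\,k+1}=\Pi_{K_i}\big[x_i'^{\,k}-\lambda_kF_i'(x_i'^{\,k},x_i'^{\,k}+s_i^k)\big],\qquad x'^{\,0}=x^0 .
$$

Put $e^k=x^k-x'^{\,k}$ and $V_T=\sum_i\sum_{k\le T}|e_i^k|^2/\nu_{i,k}^2$. If $F_i=F_i'$, then $e_i^k=0$ for all $k$. The next lemma is a quantitative case of the criterion of Kabanov, Liptser and Shiryaev [15].

**Lemma 3.**

1. $\mathrm{KL}_T\asymp\mathbb EV_T$.
2. If $V_\infty=\infty$ almost surely, then $\mathbb P\perp\mathbb P'$.
3. If $V_\infty$ has all moments, then $\mathbb P\ll\mathbb P'$, and $\mathbb P(\mathcal O)\le e^\epsilon\mathbb P'(\mathcal O)+C_q\epsilon^{-q}$ for all $\mathcal O$, $\epsilon>0$ and $q\ge2$.

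*Proof.* Given the past, $y^k$ is Laplace with center $x^k+s^k$ under $\mathbb P$, and with center $x'^{\,k}+s^k$ under $\mathbb P'$. Let $\Lambda_T$ be the log-likelihood ratio.

Consider a coordinate whose two centers differ by $t\nu_{i,k}$ in absolute value. The number $t$ is uniformly bounded. The contribution $\ell$ of this coordinate to $\Lambda_T$ satisfies $|\ell|\le t$ and, conditionally on the past,

$$
\mathbb E\ell=t+e^{-t}-1\asymp t^2,\qquad \mathbb Ee^{-\ell/2}=(1+t/2)e^{-t/2}\le e^{-ct^2}.
$$

The first identity proves 1).

The second shows that $\exp(-\Lambda_T/2+cV_T)$ is a positive supermartingale. Hence $V_\infty=\infty$ forces $\Lambda_T\to\infty$ under $\mathbb P$. Under $\mathbb P'$, the positive martingale $e^{\Lambda_T}$ is almost surely bounded. This proves 2).

For 3), Burkholder's inequality gives $\|\sup_T|\Lambda_T|\|_q\le C(\|V_\infty\|_q+\|V_\infty\|_q^{1/2})$, and $\Lambda_T$ converges to a finite limit. Thus $\mathbb P\ll\mathbb P'$ and $\mathbb P(\mathcal O)\le e^\epsilon\mathbb P'(\mathcal O)+\mathbb P(\Lambda_\infty>\epsilon)$. Markov's inequality finishes the proof. ∎

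## III. What the Messages Disclose

Assumptions 1–3 hold throughout this section. For integers $p,r\ge0$ with $p+r\ge1$, define

$$
\mathcal A_i=\Big\{(p,r):\ \sum_k\frac{\theta_k\rho_k^{2p}\eta_k^{2r}}{\nu_{i,k}^2}=\infty\Big\},\qquad
\mathcal B_i=\Big\{(p,r):\ r\text{ even},\ \sum_k\frac{\rho_k^{2p}\eta_k^{2r}}{\nu_{i,k}^2}=\infty\Big\}. \tag{2}
$$

**Definition 2.** The *signature* of a game consists of $x^*$ and, for each player $i$, the tensors

$$
D_x^pD_u^rF_i(x_i^*,u^*)\quad\text{for }(p,r)\in\mathcal A_i,\qquad
D_x^p\Delta_u^{r/2}F_i(x_i^*,u^*)\quad\text{for }(p,r)\in\mathcal B_i .
$$

Here $\Delta_u$ is the Laplace operator in $u$.

The numerators in (2) involve the largest noise in the network, while the denominators involve only player $i$'s noise. If $\sum_k\eta_k^{2N}/\nu_{i,k}^2<\infty$ for some $N$, both sets are finite. Otherwise, by (1), $\mathcal A_i$ contains every pair, and we call player $i$ *fully exposed*.

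We will show that the messages disclose precisely the signature.

### A. Fluctuation Analysis

Let $J=D\phi(x^*)$ and $B=\mathrm{diag}(B_i)$. Fix $\mu_0<\mu$ with $\mu_0\lim k\lambda_k>1$. For large $k$, a step of size $\lambda_k$ against a Lipschitz, $\mu$-strongly monotone map contracts distances by the factor $1-\mu_0\lambda_k$. Likewise, $I+\gamma_kL$ contracts the range of $W$ by $1-c\gamma_k$.

Define three linear functions of the noise, all starting at zero:

$$
\begin{aligned}
z^{k+1}&=(I+\gamma_kL)z^k+\gamma_kL\zeta^k,\\
X^{k+1}&=(I-\lambda_kJ)X^k-\lambda_kBz^k,\\
\hat X^{k+1}&=(I-\lambda_kJ)\hat X^k+\lambda_kBW\zeta^k .
\end{aligned}
$$

The comparison of $X$ with $\hat X$ below is the usual decoupling of two time scales; see [16].

**Lemma 4.** We have $z^k=O_*(\eta_k)$, $\hat X^k=O_*(\rho_k)$ and $X^k-\hat X^k=O_*(\rho_k\sqrt{\theta_k})$. Moreover,

$$
x^k=x^*+X^k+R^k,\qquad v_i^k=\bar x^k+z_i^k+t_i^k,
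$$

where $R^k$ and $t^k$ are $o_*(\rho_k)$, and $R^{k+1}-R^k=o_*(\lambda_k\rho_k)$. For every $M$,

$$
x_i^{k+1}=x_i^k-\lambda_kF_i(x_i^k,v_i^k)+O_*(\lambda_k\eta_k^M). \tag{3}
$$

*Proof.* In this subsection Lemma 1 is applied only with $b_k\ge c\lambda_k$, so its term $1/k$ can be omitted.

Independence of the noise gives

$$
\mathbb E|z^{k+1}|^2\le(1-c\gamma_k)\mathbb E|z^k|^2+C\gamma_k\eta_k^2,\qquad
\mathbb E|\hat X^{k+1}|^2\le(1-\mu_0\lambda_k)\mathbb E|\hat X^k|^2+C\lambda_k\rho_k^2 .
$$

Lemmas 1 and 2 yield the first two bounds.

Let $L^+$ be the pseudoinverse of $L$. Then $\lambda_k(z^k+W\zeta^k)=\theta_kL^+(z^{k+1}-z^k)$. Consequently $E^k=X^k-\hat X^k+\theta_kBL^+z^k$ satisfies

$$
E^{k+1}=(I-\lambda_kJ)E^k+\lambda_k\theta_kJBL^+z^k+(\theta_{k+1}-\theta_k)BL^+z^{k+1}. \tag{4}
$$

Since $\theta_{k+1}-\theta_k=O(\lambda_k\theta_k)$, Lemma 1 gives $E^k=O_*(\theta_k\eta_k)$. This proves the third bound.

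Because $\mathbf 1^TL=0$, we have $\bar v^k=\bar x^k$. Thus $t^k=Wv^k-z^k$, and

$$
t^{k+1}=(I+\gamma_kL)t^k+W(x^{k+1}-x^k).
$$

Put $\delta_k=|x^k-x^*|+|z^k|+|t^k|$. Since $\phi(x^*)=0$, we have $|F_i(x_i^k,v_i^k)|\le C\delta_k$. For large $k$, the norms $a_k=\|x^k-x^*\|_q$ and $b_k=\|t^k\|_q$ therefore satisfy

$$
a_{k+1}\le(1-\mu_0\lambda_k)a_k+C\lambda_k(b_k+\eta_k),\qquad
b_{k+1}\le(1-c\gamma_k)b_k+C\lambda_k(a_k+\eta_k).
$$

For a small fixed $\varepsilon>0$, the sum $a_k+\varepsilon b_k$ eventually contracts by $1-(\mu_0-C\varepsilon)\lambda_k$, with forcing $O(\lambda_k\eta_k)$. Lemma 1 gives $\delta_k=O_*(\eta_k)$. The second recursion then gives $t^k=O_*(\theta_k\eta_k)$.

The projection acts only when $\delta_k\ge c$, and it moves the iterate by at most $C\lambda_k\delta_k$. Its effect is thus at most $C_M\lambda_k\delta_k^M$, which proves (3).

Finally, Taylor expansion in (3) gives

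$$
R^{k+1}=(I-\lambda_kJ)R^k+O_*\big(\lambda_k(\theta_k\eta_k+\eta_k^2)\big).
$$

Since $\theta_k\eta_k+\eta_k^2=o(\rho_k)$, Lemma 1 gives the remaining claims. ∎

We now work on blocks of iterations

$$
\mathcal I=\{k:\ n\le k<n+h/\lambda_n\},\qquad 0<h\le1 .
$$

Sequences without a time index are evaluated at $n$. Since $1/\lambda_n=O(n)$, every regular sequence satisfies $g_k\asymp g_n$ and $g_k/g_n=1+O(h)$ on $\mathcal I$. Limits are taken as $n\to\infty$ with $h$ fixed. Constants do not depend on $h$ unless indicated, but the meaning of "large $n$" may.

Fix a nonzero Lipschitz function $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, and put $\psi_k=\psi((k-n)\lambda/h)$. Fix a player $i$ and set

$$
U_k=X_i^k/\rho,\qquad \bar U_k=\bar X^k/\rho,\qquad Z_k=z_i^k/\eta .
$$

These variables are $O_*(1)$ on $\mathcal I$.

**Lemma 5.** For large $n$ and $k,l\in\mathcal I$:

1. Each joint moment of fixed order of the $U$'s and $Z$'s differs by $O(\gamma)$ from that of centered Gaussian vectors with the same covariances.
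2. $\mathrm{Cov}(Z_k,U_l)=O(\sqrt\theta)$, and $\mathrm{Cov}(Z_k,Z_l)=\Gamma_{kl}I_d$ with $|\Gamma_{kl}|\le Ce^{-c\gamma|k-l|}$.
3. $U_k-U_n=O_*(\sqrt h)$ and $\mathrm{Cov}(U_n)\succeq cI_d$.
4. $\Gamma_{kk}=\Gamma_0+O(h)$ for a constant $\Gamma_0>0$. For each integer $r\ge1$,
$$
\sum_{k,l}\lambda_k\lambda_l\psi_k\psi_l\Gamma_{kl}^r\ge c_rh\theta .
$$

*Proof.* For a linear function $Y=\sum_jY_j\xi^j$ of the noise, with matrix coefficients $Y_j$, put $[Y]_1=\sum_j|Y_j|$ and $[Y]_\infty=\max_j|Y_j|$. Applying Lemma 1 to the defining recursions gives

$$
[z^k]_1=O(\nu_k),\qquad [z^k]_\infty=O(\gamma_k\nu_k),\qquad [\hat X^k]_\infty=O(\lambda_k\nu_k).
$$

Applying it to (4) then gives $[X^k]_\infty=O(\lambda_k\nu_k)$.

1) The noise coefficients of $U_k$ and $Z_k$ are $O(\sqrt\gamma)$ and have bounded sums of squares. Joint cumulants of order at least four are therefore $O(\gamma)$. Odd cumulants vanish by symmetry. The moment–cumulant formula gives the claim.

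2) The first covariance is at most $C[z^k]_1[X^l]_\infty/(\eta\rho)=O(\sqrt\theta)$. The $d$ coordinates of $z_i$ are independent copies of one scalar process, which gives the form $\Gamma_{kl}I_d$. The decay follows from the contraction of $I+\gamma_kL$.

3) Summing the recursion for $\hat X$ gives $\hat X^k-\hat X^n=O_*(\rho\sqrt h)$. Since $X-\hat X=o_*(\rho)$, the first claim follows.

For the second, choose a player $j$ with $\nu_{j,k}/\nu_k\to1$ and a small fixed $h_0>0$. For $n-h_0/\lambda\le l<n$, the coefficient of $\xi_j^l$ in $\hat X_i^n$ is

$$
\lambda_l\nu_{j,l}\big(W_{ij}B_i+O(h_0)\big).
$$

Every entry of $W$ is nonzero, and $B_i$ is invertible. These terms alone therefore contribute at least $ch_0\rho^2I_d$ to the covariance.

4) Put $\kappa_j=\lim_k\nu_{j,k}/\nu_k$ and $g_j(t)=(Le^{tL})_{ij}\mathbf 1_{t\ge0}$. Define

$$
\Gamma(\tau)=2\sum_j\kappa_j^2\int g_j(t)g_j(t+\tau)\,dt .
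$$

Noise older than $M/\gamma$ steps contributes $O(e^{-cM})$ to $Z_k$ in $L^2$. Over $O(1/\gamma)$ steps, all parameter sequences are constant up to a factor $1+o(1)$. Riemann sums thus give, uniformly for bounded $\gamma|k-l|$,

$$
\Gamma_{kl}=(\eta_k/\eta)^2\,\Gamma\big(\gamma_k(l-k)\big)+o(1). \tag{5}
$$

The Fourier transform $\hat\Gamma=2\sum_j\kappa_j^2|\hat g_j|^2$ is nonnegative, continuous and integrable. It is positive at zero, because $\hat g_j(0)=-W_{ij}\ne0$ and some $\kappa_j$ equals one. Hence $\Gamma_0=\Gamma(0)>0$ and

$$
\int\Gamma^r=(2\pi)^{1-r}\hat\Gamma^{*r}(0)>0 .
$$

Sum over $l$ using (5), and bound the tails by 2). The double sum in 4) equals

$$
\Big(\int\Gamma^r\Big)\sum_k\frac{\lambda_k^2}{\gamma_k}\Big(\frac{\eta_k}{\eta}\Big)^{2r}\psi_k^2+o(\theta),
$$

which is at least $c_rh\theta$ for large $n$. ∎

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Call a polynomial map $Q(a,z)$ *centered* if $\mathbb EQ(a,\sigma G)=0$ for all $a$ and $\sigma$. Averaging over a block reduces a centered polynomial by a factor of exact order $\sqrt\theta$. The proof uses the pairing expansion familiar from [17].

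**Lemma 6.** Let $Q$ be centered, and put $Q_k=Q(U_k,Z_k)$. For deterministic numbers $|a_k|\le1$,

$$
\sum_{k\in\mathcal I}\lambda_ka_kQ_k=O_*(\sqrt\theta).
$$

If $Q\ne0$ and $h$ is small enough, then $\|\sum_k\lambda_k\psi_kQ_k\|_2\ge c\sqrt{h\theta}$ for large $n$.

*Proof.* By Lemma 5, we may evaluate $\mathbb E\langle Q_k,Q_l\rangle$ by Wick's pairing formula, with error $O(\gamma)=o(\theta)$.

The pairings that match the factors of $Z_k$ only among themselves sum to zero, because $Q$ is centered. The same holds for $Z_l$, and for the pairings with both properties. By inclusion–exclusion, all these pairings can be discarded. Each remaining pairing contains a $Z_k$–$Z_l$ pair or at least two $Z$–$U$ pairs. Hence

$$
|\mathbb E\langle Q_k,Q_l\rangle|\le C\big(e^{-c\gamma|k-l|}+\theta\big).
$$

Since $\sum_{k,l\in\mathcal I}\lambda_k\lambda_le^{-c\gamma|k-l|}=O(h\theta)$, the upper bound holds in $L^2$. Lemma 2 extends it to all moments.

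For the lower bound, let $\tilde U$ and $(\tilde Z_k)$ be centered Gaussian, independent of each other, with the covariances of $U_n$ and $(Z_k)$. The remaining pairings that contain a $Z$–$U$ pair contribute $O(\theta+\sqrt\theta e^{-c\gamma|k-l|})$. In the others, replacing $U_k$ and $U_l$ by $U_n$ costs $O(\sqrt h e^{-c\gamma|k-l|})$. Therefore

$$
\mathbb E\langle Q_k,Q_l\rangle=\mathbb E\langle Q(\tilde U,\tilde Z_k),Q(\tilde U,\tilde Z_l)\rangle+O\big(\theta+\sqrt h\,e^{-c\gamma|k-l|}\big).
$$

Condition on $\tilde U=a$ and group the pairings by the number $j$ of cross pairs. The main term becomes

$$
\sum_{j\ge1}\frac{\Gamma_{kl}^j}{j!}\big\langle\mathbb ED_z^jQ(a,\tilde Z_k),\ \mathbb ED_z^jQ(a,\tilde Z_l)\big\rangle .
$$

Each summand is a positive semidefinite kernel in $(k,l)$, by the Schur product theorem. Keep only $j=r$, where $r\ge1$ is the degree of $Q$ in $z$. Then $D_z^rQ$ is a nonzero polynomial in $a$ alone, so $\mathbb E|D_z^rQ(\tilde U)|^2\ge c$ by Lemma 5(3). Lemma 5(4) now gives

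$$
\Big\|\sum_k\lambda_k\psi_kQ_k\Big\|_2^2\ge\theta\,(ch-Ch^{3/2}),
$$

which proves the claim for small $h$. ∎

Let $H(x,u)$ be a smooth Lipschitz map vanishing at $(x_i^*,u^*)$. Write $H_{p,r}$ for its Taylor term of degree $p$ in $x-x_i^*$ and degree $r$ in $u-u^*$. The mean $\mathbb EH_{p,r}(a,G)$ vanishes for odd $r$. For even $r$ it is a positive multiple of $\Delta_u^{r/2}H_{p,r}$. Give each nonzero term the *weight*

$$
w_k^{p,r}=\begin{cases}\rho_k^p\eta_k^r\sqrt{\theta_k},&H_{p,r}\text{ centered},\\ \rho_k^p\eta_k^r,&\text{otherwise}.\end{cases} \tag{6}
$$

By (1), each weight is $O(\eta_k^{p+r})$ and eventually exceeds some power of $\eta_k$. So there is a weight of maximal order, which we call the weight $w_k$ of $H$. We put $w_k=0$ if the Taylor series vanishes. In all cases $w_k=O(\rho_k)$.

**Proposition 1.** For every $N\ge2$ and deterministic numbers $|a_k|\le1$,

$$
\sum_{k\in\mathcal I}\lambda_ka_kH(x_i^k,v_i^k)=O_*(w+\eta^N). \tag{7}
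$$

If $w\ne0$, there is an $h$ for which $S_n=\sum_k\lambda_k\psi_kH(x_i^k,v_i^k)$ satisfies

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(|S_n|\le\delta w_n\big)=0 . \tag{8}
$$

*Proof. Part I: Reduction to polynomials in the noise.* The Taylor remainder after degree $N-1$ contributes $O_*(\eta^N)$. By Lemma 4, each retained term has the form

$$
H_{p,r}\big(X_i+R_i,\ z_i+\bar X+\bar R+t_i\big).
$$

If it is not centered, replacing it by $H_{p,r}(X_i,z_i)$ costs $o_*(w^{p,r})$.

If it is centered, then $r\ge1$ and $w^{p,r}=\rho^{p+1}\eta^{r-1}$. Expansion in the second argument gives

$$
H_{p,r}(X_i+R_i,z_i)+D_uH_{p,r}(X_i,z_i)\bar X+o_*(w^{p,r}).
$$

It remains to remove $R_i$. The difference $H_{p,r}(X_i+R_i,z_i)-H_{p,r}(X_i,z_i)$ is a finite sum of terms $\rho^p\eta^rM_kQ(U_k,Z_k)$. Here $M_k$ is a nonconstant monomial in $R_i^k/\rho$. The polynomial $Q$ is a derivative of $H_{p,r}$ in its first argument, up to a constant, and is therefore centered.

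Lemma 4 gives $M_k=o_*(1)$ and $M_{k+1}-M_k=o_*(\lambda)$. By Lemma 6, all partial sums of $\lambda_ka_kQ(U_k,Z_k)$ are $O_*(\sqrt\theta)$. Summation by parts and Hölder's inequality show that the difference contributes $o_*(w^{p,r})$.

The left side of (7) is thus $\sum_{p+r<N}w^{p,r}S_{p,r}+o_*(w)+O_*(\eta^N)$, where

$$
S_{p,r}=\sum_{k\in\mathcal I}\lambda_ka_k\cdot
\begin{cases}\theta^{-1/2}H_{p,r}(U_k,Z_k)+D_uH_{p,r}(U_k,Z_k)\bar U_k,&H_{p,r}\text{ centered},\\ H_{p,r}(U_k,Z_k),&\text{otherwise}.\end{cases}
$$

Each $S_{p,r}$ is $O_*(1)$ by Lemma 6. This proves (7).

*Part II: The leading terms do not cancel.* Take $a_k=\psi_k$, and choose $N$ with $\eta^N=o(w)$. Put $\beta_{p,r}=\lim w^{p,r}/w$, and call a term *leading* if $\beta_{p,r}>0$. Then

$$
S_n/w_n=\hat S+o_*(1),\qquad \hat S=\sum\beta_{p,r}S_{p,r}.
$$

The variable $\hat S$ is a polynomial of degree less than $N$ in the noise. By Lemma 2, it suffices to find $h$ with $\liminf_n\|\hat S\|_2>0$.

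Suppose first that some leading term is centered. Let $Q$ be the sum of $\beta_{p,r}H_{p,r}$ over the centered terms. It is nonzero, because the bidegrees are distinct. Apart from $\theta^{-1/2}\sum\lambda_k\psi_kQ(U_k,Z_k)$, everything in $\hat S$ is $O_*(h)$. Lemma 6 gives $\|\hat S\|_2\ge c\sqrt h-Ch$, which is positive for small $h$.

Suppose next that no leading term is centered. Replacing $U_k$ by $U_n$ in $\hat S$ costs $O_*(h^{3/2})$. For any monomial $M$, Lemma 5 gives

$$
\mathrm{Cov}\big(M(Z_k),M(Z_l)\big)=O\big(e^{-c\gamma|k-l|}+\gamma\big),\qquad \mathbb EM(Z_k)=\mathbb EM(\sqrt{\Gamma_0}\,G)+O(h).
$$

So $\sum\lambda_k\psi_k(M(Z_k)-\mathbb EM(Z_k))$ tends to zero in $L^2$, and by Lemma 2 in every $L^q$. Hence

$$
\hat S=\Big(\sum_k\lambda_k\psi_k\Big)P(U_n)+O_*(h^{3/2}),\qquad P(a)=\sum\beta_{p,r}\Gamma_0^{r/2}\,\mathbb EH_{p,r}(a,G).
$$

Two uncentered terms with the same $p$ and different $r$ have weights of different orders. The leading terms therefore have distinct degrees $p$, and $P\ne0$. Parts 1 and 3 of Lemma 5 give $\|P(U_n)\|_2\ge c$. Thus $\|\hat S\|_2\ge ch-Ch^{3/2}$, which is again positive for small $h$. ∎

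### B. Privacy Analysis for Algorithm 1

Let both games satisfy Assumption 1. When their equilibria coincide, let $w_{i,k}$ be the weight of $H=F_i-F_i'$. We first transfer Proposition 1 to the shadow decisions.

**Lemma 7.** Suppose that the equilibria coincide. For every $N\ge2$,

$$
e_i^k=O_*\big(w_{i,k}+\eta_k^N+1/k\big). \tag{9}
$$

If $w_i\ne0$, then

$$
|S_n|\le C_h\,\lambda_n\sum_{k\in\mathcal I}|e_i^k|+o_*(w_{i,n}). \tag{10}
$$

*Proof.* We drop the index $i$ from the iterates and weights. Put $\tilde w=w+\eta^N$ and $\Phi_k(x)=F_i'(x,x+s^k)$. By (3),

$$
x^{k+1}=x^k-\lambda_k\Phi_k(x^k)-\lambda_kH_k,
$$

where $H_k=H(x^k,v^k)+O_*(\eta_k^M)$ for every $M$.

On a block with $h=1$, let $g^k=\sum_{l=n}^{k-1}\lambda_lH_l$ and $\tilde x^k=x^k+g^k$. Then $g^k=O_*(\tilde w_n)$ by (7), and

$$
\tilde x^{k+1}=\tilde x^k-\lambda_k\Phi_k(\tilde x^k)+O(\lambda_k|g^k|).
$$

If $\tilde x^k$ and $\tilde x^{k+1}$ lie in $K_i$, Assumption 1(c) and nonexpansiveness of the projection give

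$$
|\tilde x^{k+1}-x'^{\,k+1}|\le(1-\mu_0\lambda_k)|\tilde x^k-x'^{\,k}|+C\lambda_k|g^k| .
$$

Otherwise the same inequality holds with the extra term $C\lambda_k(1+|v^k|)$. Since $\tilde x^k-x_i^*=O_*(\eta)$, this exception has probability $O(\eta^M)$ for every $M$. It follows that

$$
\|e^k\|_q\le\prod_{l=n}^{k-1}(1-\mu_0\lambda_l)\,\|e^n\|_q+C\tilde w_n
$$

on the block and at the first index after it.

At the starting points of consecutive blocks, $\|e^k\|_q$ is therefore dominated by a solution of $a_{k+1}=(1-\mu_0\lambda_k)a_k+C'\lambda_k\tilde w_k$, for large $C'$. Lemma 1 gives (9) at these points, and the last display extends it to all $k$.

In particular, $x'^{\,k}-x_i^*$ and $\Phi_k(x'^{\,k})$ are $O_*(\eta_k)$. As in (3), the shadow projection contributes only $O_*(\lambda_k\eta_k^M)$. Hence

$$
\lambda_kH(x^k,v^k)=e^k-e^{k+1}+O(\lambda_k|e^k|)+O_*(\lambda_k\eta_k^M).
$$

Multiply by $\psi_k$ and sum by parts. There are no boundary terms, and $|\psi_k-\psi_{k-1}|\le C\lambda_n/h$. Taking $M$ large gives (10). ∎

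**Theorem 1.** Let two games satisfy Assumption 1, and let Assumptions 2 and 3 hold.

1. If their signatures differ, they are perfectly distinguishable.
2. Suppose that their signatures agree and that no player with $F_i\ne F_i'$ is fully exposed. Then $\mathbb P$ and $\mathbb P'$ are mutually absolutely continuous, and the games are $(\epsilon,C_q\epsilon^{-q})$-indistinguishable for all $\epsilon>0$ and $q\ge2$.
3. Suppose that their equilibria agree, and that $w_i\ne0$ for each fully exposed player with $F_i\ne F_i'$. Then
$$
1+\mathrm{KL}_T\ \asymp\ 1+\sum_{i=1}^m\sum_{k\le T}\frac{w_{i,k}^2}{\nu_{i,k}^2}. \tag{11}
$$

*Proof.* The adversary knows $y_i^k-s_i^k=x_i^k+\zeta_i^k$. Since $x^k\to x^*$ and $\sum\nu_{i,k}^{-2}=\infty$, the strong law gives

$$
\frac{\sum_{k\le T}\nu_{i,k}^{-2}(y_i^k-s_i^k)}{\sum_{k\le T}\nu_{i,k}^{-2}}\to x_i^*\quad\text{almost surely}. \tag{12}
$$

Games with different equilibria are thus perfectly distinguishable.

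Assume from now on that the equilibria agree. Comparing (2) with (6) shows that the signatures differ if and only if

$$
\sum_kw_{i,k}^2/\nu_{i,k}^2=\infty\quad\text{for some }i. \tag{13}
$$

Indeed, a nonzero centered term changes the signature exactly when $(p,r)\in\mathcal A_i$. An uncentered term does so exactly when $(p,r)\in\mathcal B_i$.

*Upper bounds.* In (9), choose $N$ such that $\eta^N=O(w_i)$ or $\sum\eta_k^{2N}/\nu_{i,k}^2<\infty$. Under the hypotheses of 2) or 3), this is possible for every changed player. Also $\sum k^{-2}\nu_{i,k}^{-2}<\infty$. Minkowski's inequality then bounds $\|V_T\|_q$ by a constant times the right side of (11). Lemma 3, applied in both directions, proves 2) and the upper bound in 3).

*Lower bounds.* Fix $i$ with $w_i\ne0$, and take $h$ from Proposition 1. Partition the large integers into consecutive blocks, and put

$$
Y_{\mathcal I}=\sum_{k\in\mathcal I}\frac{|e_i^k|^2}{\nu_{i,k}^2},\qquad b_{\mathcal I}=\sum_{k\in\mathcal I}\frac{w_{i,k}^2}{\nu_{i,k}^2}.
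$$

The Cauchy–Schwarz inequality gives $Y_{\mathcal I}/b_{\mathcal I}\ge c_h(\lambda_n\sum_{\mathcal I}|e_i^k|/w_{i,n})^2$. By (8) and (10),

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(Y_{\mathcal I}\le\delta b_{\mathcal I})=0 .
$$

Hence, for each event $\Omega$ of positive probability, there is $c_\Omega>0$ such that

$$
\mathbb E[\mathbf 1_\Omega Y_{\mathcal I}]\ge c_\Omega b_{\mathcal I} \tag{14}
$$

on all sufficiently late blocks. Consecutive values of $b_{\mathcal I}$ are comparable, so taking $\Omega$ to be the whole space proves the lower bound in 3).

We finish with the argument of Jeulin's lemma [18]. Suppose that (13) holds and that $\Omega=\{V_\infty\le M\}$ has positive probability. Summing (14) over the late blocks gives $M\ge c_\Omega\sum b_{\mathcal I}=\infty$, a contradiction. Thus $V_\infty=\infty$ almost surely, and Lemma 3 proves 1). ∎

**Remark 1.** Part 2 is uniform over families of games. Fix $K$, $L$, the parameter sequences, and $N\ge2$ with $\sum_k\eta_k^{2N}/\nu_{i,k}^2<\infty$ for all $i$. Only finitely many weights have degree below $N$. The upper estimates depend on the games only through $\mu$, the Lipschitz constants, $\mathrm{dist}(x^*,\partial K)$, and bounds on derivatives up to order $N$ in a fixed ball around $(x_i^*,u^*)$. On a family where these are uniform, Algorithm 1 is $(\epsilon,C_q\epsilon^{-q})$-differentially private when adjacency means equality of signatures.

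**Remark 2.** Theorem 2 of the preprint [1] asserts a finite privacy budget for an arbitrary change of one payoff. This assertion is incorrect, because (12) also holds under its hypotheses. The sensitivity calculation there assumes $x^k=x'^{\,k}$ for all $k$. That the solution itself leaks is in line with [8], [9]; the new content of Theorem 1 concerns games with the same equilibrium.

We can now answer the question in the introduction.

**Theorem 2.** Under Assumptions 1–3:

1. The signature always contains $D_xF_i$ and $D_uF_i$ at the equilibrium. It contains no further derivative of $F_i$ if and only if
$$
\sum_k\gamma_k^2\nu_k^4/\nu_{i,k}^2<\infty .
$$
This holds whenever $\nu_{i,k}\asymp\nu_k$. For such a player, a change of $F_i$ alone that preserves $x^*$ and alters a Jacobian gives $1+\mathrm{KL}_T\asymp\sum_{k\le T}\lambda_k$, at every admissible noise level.

2. The sets $\mathcal A_i,\mathcal B_i$ do not depend on the graph, and can only grow when another player increases its noise. Suppose that $\lambda_k\asymp k^{-a}$, $\gamma_k\asymp k^{-b}$ and $\nu_{j,k}\asymp k^{\sigma_j}$, and put $\sigma=\max_j\sigma_j$. Then
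$$
\begin{aligned}
(p,r)\in\mathcal A_i&\iff p(a-2\sigma)+r(b-2\sigma)\le1-2\sigma_i-(a-b),\\
(p,r)\in\mathcal B_i&\iff p(a-2\sigma)+r(b-2\sigma)\le1-2\sigma_i\ \text{ and } r \text{ is even}.
\end{aligned}
$$

3. For large $k$, let $\lambda_k=(\log k)/k$ and $\gamma_k=(\log k)^4/k$, and fix $0\le\sigma_0<1/2$. If all players use noise $k^{\sigma_0}$, the signature consists only of the equilibrium and the Jacobians. If one player instead uses $\sqrt k/(\log k)^5$, the algorithm still converges and that player's sets are unchanged, but every other player is fully exposed. In particular, any two distinct real-analytic pseudo-gradients of another player give perfectly distinguishable games.

*Proof.* 1) We have $\theta\eta^2=\rho^2$ and $\rho_k^2/\nu_{i,k}^2\ge\lambda_k$. Hence $(0,1)\in\mathcal A_i$ and $(1,0)\in\mathcal B_i$.

The displayed series is $\sum\eta_k^4/\nu_{i,k}^2$. If it converges, every pair with $p+r\ge2$ is excluded from both sets. Otherwise $(0,2)\in\mathcal B_i$. When $\nu_{i,k}\asymp\nu_k$, it converges by Assumption 3. The rate follows from (11) with $w_i=\rho$.

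2) Both statements are read off from (2).

3) After the switch, both series in Assumption 3 have terms $1/(k\log^2k)$, and $k\lambda_k\to\infty$. So the assumption holds both before and after the switch. Part 1 covers all players before the switch, and the noisy player after it.

After the switch, $\theta_k=(\log k)^{-3}$, $\eta_k^2=(\log k)^{-6}$ and $\rho_k^2=(\log k)^{-9}$. Since $2\sigma_0<1$, every series in (2) diverges for the other players. Two distinct analytic maps give different equilibria or different Taylor series at a common equilibrium, so Theorem 1 applies. ∎

**Remark 3.** The noisy player follows the algorithm and needs no knowledge of its rivals. Moreover, when only $F_i$ is in question, the likelihood ratio depends only on $y_i$ and $s_i$. It can be computed from the messages that player $i$ sends and receives.

## IV. Extension to an Unstable Player

Assumption 1(c) makes a player forget its distant past when the messages are held fixed. It can fail in a strongly monotone game if one player has strong strategic complementarity. Then agreement of the payoffs near the equilibrium may give no protection.

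**Theorem 3.** There are two games and an initial state with the following properties. Both games satisfy Assumptions 1(a), (b) and (d) with $\mu=1/4$. They differ in one player and coincide near their common equilibrium. Under Assumptions 2 and 3, they are perfectly distinguishable.

*Proof.* Take $m=4$, $K_i=[-1,1]$ and $x_1^0=1$. Let

$$
F_1(x,u)=x-2u,\qquad F_1'(x,u)=x-2u-\chi(x),\qquad F_j(x,u)=F_j'(x,u)=x+u\quad(j\ge2).
$$

Here $\chi\ge0$ is smooth, vanishes on $[-1/2,1/2]$, is positive at $\pm1$, and is $3/16$-Lipschitz. The map $\phi$ is linear, and

$$
\langle x,\phi(x)\rangle=|x|^2+4\bar x^2-3x_1\bar x\ge\tfrac7{16}|x|^2 .
$$

So both games are $1/4$-strongly monotone, with equilibrium $0$.

Before projection, player 1 maps $x$ to $(1+\lambda_k)x+2\lambda_ks_1^k$. Its shadow applies the same map and adds $\lambda_k\chi(x)$. By induction, $g_k=x_1'^{\,k}-x_1^k\ge0$.

Since $x_1^k\to0$ almost surely, there is a last time $\tau$ with $|x_1^\tau|=1$. At that time either $g_\tau>0$ or $\chi(x_1'^{\,\tau})>0$. Because $x_1^{\tau+1}$ is interior, it follows that $g_{\tau+1}>0$. For $k>\tau$,

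$$
g_{k+1}\ge\min\{g_k,\ 1-x_1^{k+1}\}.
$$

Hence $\inf_{k>\tau}g_k>0$. As $\sum\nu_{1,k}^{-2}=\infty$, we obtain $V_\infty=\infty$ almost surely. Lemma 3, which does not use Assumption 1(c), completes the proof. ∎

## V. Examples

The values in this section are calculated from Theorem 2.

Take $\mu>1$, $\lambda_k\sim1/k$ and $\gamma_k\asymp k^{-0.9}$. Let player $i$ use noise of order $k^{0.2}$. These are the orders used in the simulations of [1]. If the noisiest player uses $k^\sigma$, Assumption 3 holds for all $\sigma<0.4$.

| $\sigma$ | Disclosed derivatives of $F_i$ at the equilibrium |
|---|---|
| $0.2$ | $D_xF_i$ and $D_uF_i$ |
| $0.3$ | the above, and $\Delta_uF_i$ |
| $0.35$ | all derivatives of order at most two |
| $0.375$ | the above, and $D_u^3F_i$, $D_x\Delta_uF_i$, $\Delta_u^2F_i$ |
| $0.39$ | the above, and $D_xD_u^2F_i$, $D_u^4F_i$ |

The Laplacian is disclosed before the rest of the Hessian because it shifts the mean response. The trace-free part is centered, so its effect is smaller by the factor $\sqrt{\theta_k}$.

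Next consider the Nash–Cournot game of [1], with every firm in every market and an interior equilibrium. For smooth convex production costs $c_i$ with Lipschitz gradients,

$$
F_i(x,u)=\nabla c_i(x)+\Xi x-\bar P+m\Xi u,
$$

where $\Xi$ is the positive diagonal matrix of price slopes and $\bar P$ is the vector of intercepts. Assumption 1 holds. With $\Xi$ and $\bar P$ public and power-law parameters, the messages disclose the Taylor polynomial of the marginal cost $\nabla c_i$ at $x_i^*$ to degree exactly

$$
\left\lfloor\frac{1-2\sigma_i}{a-2\sigma}\right\rfloor .
$$

Its constant term follows from $F_i(x_i^*,u^*)=0$. The degree is always at least one, so the signature determines the quadratic costs used in [1] completely.

## VI. Conclusions

We determined which games can be distinguished from the messages of the weakening-factor algorithm, and how fast the evidence accumulates. A player's own noise masks its response, while the largest noise in the network sets how widely that response is probed. A player whose noise has the largest order discloses only its equilibrium decision and its Jacobians. A quieter player can disclose arbitrarily many derivatives.

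The results concern tests between candidate games; we have not constructed an efficient estimator of the signature. Boundary equilibria, stepsizes with $\mu\lim k\lambda_k\le1$, and stochastic pseudo-gradients remain open. So does the case of a fully exposed player whose two candidate pseudo-gradients have the same Taylor series.

## References

[1] Y. Wang and A. Nedić, "Differentially-private distributed algorithms for aggregative games with guaranteed convergence," arXiv:2209.01486, 2022. A revised version appeared in *IEEE Trans. Autom. Control*, 2024. Statements cited here refer to the preprint.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, 2016.

[3] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," *Proc. ICDCN*, 2015.

[4] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

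[5] Y. Chen and Q. Ma, "Differentially private distributed Nash equilibrium seeking over time-varying digraphs," arXiv:2502.09129, 2025.

[6] Q. Meng and Q. Ma, "Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games," arXiv:2605.26931, 2026.

[7] Z. Chen and Y. Wang, "Privacy-preserving distributed optimization and learning," arXiv:2403.00157, 2024.

[8] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[9] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," *Proc. ICLR*, 2026.

[10] S. Gade and N. H. Vaidya, "Private learning on networks," arXiv:1612.05236, 2016.

[11] Y. Liu, J. Wu, I. R. Manchester, and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966, 2019.

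[12] T. L. Lai and H. Robbins, "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[13] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.

[14] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[15] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev, "On the question of absolute continuity and singularity of probability measures," *Math. USSR-Sb.*, vol. 33, 1977.

[16] V. R. Konda and J. N. Tsitsiklis, "Convergence rate of linear two-time-scale stochastic approximation," *Ann. Appl. Probab.*, vol. 14, 2004.

[17] P. Breuer and P. Major, "Central limit theorems for non-linear functionals of Gaussian fields," *J. Multivariate Anal.*, vol. 13, 1983.

[18] T. Jeulin, "Sur la convergence absolue de certaines intégrales," *Séminaire de Probabilités XVI*, 1982.
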